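# Convex Optimization with Gradient Estimators That Are Only Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient estimator is consistent if it converges in probability to the gradient at each fixed parameter value. Chen and Luss (2018) showed that stochastic gradient descent (SGD) keeps its usual rates with such estimators, but they also assume an error bound at the iterates, conditional on the past. We ask what consistency gives by itself. It does not suffice for SGD. It does suffice for Lipschitz convex minimization in $\mathbb R^d$, and we determine the rate. Suppose that the estimator is drawn once and has $L^p$ error at most $\alpha$ at every fixed point, with arbitrary dependence between points. We construct one solver, knowing neither $\alpha$ nor $p$, whose error is of order $\alpha$ if $p>(d-1)/2$ and of order $\alpha^{2p/(d-1)}$ if $p<(d-1)/2$. No solver that is exact on exact gradients does better. Thus, mean squared error $1/N$ yields the rate $N^{-1/2}$ up to dimension four, the same rate up to logarithms in dimension five, and only $N^{-2/(d-1)}$ from dimension six on.

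## 1 Introduction

Suppose that a convex risk $f$ is minimized over a convex set $S$, and that its gradient is available only through an estimator $g^N$ built from $N$ samples. Projected SGD iterates

$$w_{k+1}=\Pi_S\big(w_k-\gamma_k\,g^{N_k}(w_k)\big).\tag{1}$$

For graph neural networks, unbiased estimators can be very expensive. Chen and Luss (2018) therefore studied (1) for estimators with the following property.

**Definition 1.** Let $h(w)\in\partial f(w)$. The estimators $g^N$ are *consistent* if $g^N(w)\to h(w)$ in probability for each fixed $w\in S$.

### 1.1 Limitation of Pointwise Guarantees

Definition 1 concerns points chosen in advance, whereas an optimizer chooses its points after seeing the errors. Chen and Luss bridge the gap with an exponential tail bound that holds conditionally on the history, and whose constants determine the sample sizes. Other analyses of biased gradients also control the error along the trajectory (Tadić and Doucet, 2017; Ajalloeian and Stich, 2020; Vernimmen and Glineur, 2025).

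We ask what remains without this bridge. *Does a consistent gradient estimator determine a consistent minimizer, and does the minimizer inherit its rate?*

### 1.2 Distinctions between Pointwise and Trajectory Accuracy

Two examples show that the gap is real. In both, $S=[0,1]$, $f(w)=w$, and $w_1=1$.

**Every schedule is defeated by some consistent estimator.** Fix step sizes $\gamma_k>0$ and sample sizes $N_k$. Define the distinct points $w_{k+1}=w_k-\min\{\gamma_k,2^{-k-1}\}$. Let $g^N(w_k)=\min\{1,2^{-k-1}/\gamma_k\}$ for $N\le N_k$, and let $g^N(w)=1$ otherwise. At each point the estimator is eventually exact. Yet (1) follows the sequence $w_k$, which stays above $1/2$.

**A reused draw can fail although every fixed point is reliable.** Let $\beta\le1/4$ and let $U$ be uniform on $[1/2,1-\beta]$. Put $g=-1$ on $[U,U+\beta]$ and $g=1$ elsewhere. At each point, $g$ is wrong with probability at most $4\beta$. Yet steps of size at most $\beta$ never pass below $U$.

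### 1.3 Contributions of This Work

We first show that a small change to (1) restores convergence under Definition 1 alone. Our main result then determines, up to constants, the optimal tail of the optimization error in terms of a pointwise $p$-th moment. The estimator's rate transfers to the minimizer when $p>(d-1)/2$ and can be lost when $p<(d-1)/2$. At equality, our bounds differ by a logarithmic factor.

The closest earlier results come from statistics. The usual route from pointwise convergence to convergence of minimizers requires stochastic equicontinuity (Newey, 1991). The convexity lemma dispenses with it when the sampled objective is itself convex (Andersen and Gill, 1982; Hjort and Pollard, 1993), and yields rates under further assumptions, such as a nondegenerate quadratic expansion. We assume no curvature, and our estimator need not be continuous, monotone, or a gradient.

The standard quantitative tool in this generality is a Sobolev inequality applied to the integrated error. It needs $p>d$ to transfer the rate and gives $\alpha^{p/d}$ for $p<d$. We replace $d$ by the sharp exponent $(d-1)/2$. As far as we know, this is new even for the minimizer of a random convex function.

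## 2 Motivating Application: Training on One Sampled Graph

In the integral form of a one-layer graph convolutional network (Chen et al., 2018), the risk is

$$f(W)=\mathrm E_v\,\ell_v\big(B(v)W\big),\qquad B(v)=\mathrm E_u\,\widehat A(v,u)X(u).$$

Replacing both expectations by averages over $N$ independently sampled nodes gives a biased gradient estimator $g^N$. Suppose that $\|\widehat A(v,u)X(u)\|\le1$, $\|W\|\le1$, and each $\ell_v$ is convex, 1-Lipschitz, and 1-smooth. The map $B\mapsto B^T\nabla\ell_v(BW)$ is then 2-Lipschitz and bounded by one on the unit ball. Hence,

$$\big(\mathrm E\|g^N(W)-\nabla f(W)\|^2\big)^{1/2}\le 3/\sqrt N\qquad\text{for each fixed }W.\tag{2}$$

If nodes are redrawn at every step, (2) also holds conditionally on the past, and SGD inherits its rate. If one sampled graph is reused, this argument is unavailable.

This particular model has enough regularity for a separate uniform bound. A variance calculation like (2), however, is the usual certificate of quality for a sampler. We determine what that certificate implies without further knowledge of the sampler.

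## 3 Setting and Notations

A *body* is a compact convex set with nonempty interior. The feasible region $S\subset\mathbb R^d$ is a body, and $f^*=\min_Sf$. We write $|A|$ for volume and put

$$m=(d-1)/2.$$

Constants $C$ depend only on $d$ and $p$. Let $\mathcal F$ be the set of convex 1-Lipschitz functions on $S$, and let $\mathcal F_0$ consist of those with minimum zero.

A *field* is a Borel map from $S$ to the unit ball, and an *estimator* is a jointly measurable random field. For the objective $f$, we fix a field $h$ with $h(w)\in\partial f(w)$.

**Definition 2.** A *solver* is a possibly randomized rule that maps a field to a point $\widehat w\in S$. It is *exact* if it returns a minimizer whenever its input is a subgradient field of a function in $\mathcal F$.

A solver that is not told the error level, and whose guarantee vanishes with that level, must be exact.

**Definition 3.** For a body $K$ and $z\in K$, the centered *Macbeath region* and the *depth* of $z$ are

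$$M_K(z)=\{x:z\pm x\in K\},\qquad r_K(z)=\max\{t\ge0:z+t(K-K)\subset K\}.$$

## 4 Convergence Results

### 4.1 Assumptions

The following assumption is in force throughout.

**Assumption 1.** The set $S$ has diameter at most one, and $f\in\mathcal F$.

Any known diameter and Lipschitz bound reduce to this case by scaling. The restriction of fields to the unit ball loses nothing, because clipping an estimate cannot increase its error.

For $p\ge1$, define the *pointwise error* of an estimator $g$ by

$$\alpha_p=\sup_{w\in S}\big(\mathrm E\|g(w)-h(w)\|^p\big)^{1/p}.$$

The supremum is outside the expectation. Nothing is assumed about the joint law at different points.

### 4.2 Results

We begin with convergence. Let $z_1,z_2,\ldots$ be independent uniform points of $S$, independent of the estimators. Evaluate the gradient at $z_k$, and move only if the answer indicates that $w_k$ is not optimal:

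$$g_k=g^{N_k}(z_k),\qquad w_{k+1}=\Pi_S\Big(w_k-k^{-1/2}g_k\,\mathbf 1\{\langle g_k,w_k-z_k\rangle>0\}\Big).\tag{3}$$

This applies a randomized feasibility step, as in Polyak (2001), to the characterization of solutions due to Minty (1962).

**Theorem 1.** *If the estimators are consistent and $N_k\to\infty$, then the averages $\overline w_T=T^{-1}\sum_{k\le T}w_k$ of (3) satisfy $f(\overline w_T)\to f^*$ in probability. The draws used at different steps may be arbitrarily dependent.*

For the optimal rate, we fit a sequence of convex models to one draw $g$. Each model determines where the next fit is measured.

Call $u,v\in\mathcal F_0$ *$\delta$-close* if

$$\sup_S\big|\min\{u,10\delta\}-\min\{v,10\delta\}\big|\le\delta.$$

Given $u\in\mathcal F_0$ and $\delta\in\{1,\frac12,\frac14,\ldots\}$, put $Q=\{u\le6\delta\}$ and $K=\{u\le7\delta\}$. For a bounded measurable $\phi:S\to\mathbb R^d$, define

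$$a_s(\phi)=\sup\Big\{\text{mean of }\|\phi\|\text{ over }z+\tfrac12M_K(z)\ :\ z\in Q,\ r_K(z)\ge\frac{s}{2d+2}\Big\},$$

$$\mathcal E_{u,\delta}(\phi)=\sum_{s\in\{1/2,\,1/4,\,\ldots,\,\delta/16\}}\Big(\frac{s\,a_s(\phi)}{\delta}\Big)^{1/(d+1)}.\tag{4}$$

**The solver.** Set $u_0=0$ and $\delta_j=2^{-j}$. For $j\ge0$, choose

$$u_{j+1}\in\operatorname{argmin}\big\{\mathcal E_{u_j,\delta_j}(g-\nabla v):v\in\mathcal F_0\text{ is }\delta_j\text{-close to }u_j\big\}.\tag{5}$$

Return the point $\widehat w$ of least norm in $P=\bigcap_j\{u_j\le2\delta_j\}$.

Late stages of (5) may fit only noise. The closeness constraint prevents them from undoing earlier stages, in the spirit of Lepski (1990).

**Theorem 2.** *The solver is well defined and exact. For every $p\ge1$ with $p\ne m$, every estimator, and every $\epsilon\in(0,1)$,*

$$\Pr\big(f(\widehat w)-f^*\ge\epsilon\big)\le\frac{C\,\alpha_p^p}{\epsilon^{\max\{p,\,(d-1)/2\}}}.\tag{6}$$

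*If $p=m$, the bound holds with the extra factor $\log^{p(d+1)}(2/\epsilon)$. Moreover, for any consistent sequence $g^N$, the outputs satisfy $f(\widehat w^N)\to f^*$ in probability, even if $\alpha_p$ does not tend to zero.*

When the sampled objective is convex, no special solver is needed. This gives a quantitative form of the convexity lemma.

**Theorem 3.** *If $g$ is a subgradient field of a random function $\widetilde f\in\mathcal F$, then the bounds of Theorem 2 hold with $f(\widehat w)$ replaced by the largest value of $f$ on $\operatorname{argmin}\widetilde f$.*

Bound (6) cannot be improved, even in this special case.

**Theorem 4.** *Let $S$ be a ball of diameter one, $p\ge1$, $\alpha\in(0,1]$, and $\epsilon\in(0,1/8]$. There are $f\in\mathcal F$ and an estimator as in Theorem 3, with $\alpha_p\le\alpha$, such that every exact solver satisfies*

$$\Pr\big(f(\widehat w)-f^*\ge\epsilon\big)\ge\min\Big\{1,\ \frac{(\alpha/2)^p}{(16\epsilon)^{\max\{p,\,(d-1)/2\}}}\Big\}.\tag{7}$$

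### 4.3 Interpretation

At a fixed confidence level, a certificate $\alpha_2\le N^{-1/2}$ yields the following optimal worst-case errors for exact solvers.

| Dimension | Optimization error |
|---|---|
| $d\le4$ | $\Theta(N^{-1/2})$ |
| $d=5$ | between $\Omega(N^{-1/2})$ and $O(N^{-1/2}\log^6N)$ |
| $d\ge6$ | $\Theta(N^{-2/(d-1)})$ |

The exponent counts the places where a false minimizer can hide. A round set of minimizers has about $\epsilon^{-(d-1)/2}$ disjoint boundary caps of height $\epsilon$. An estimator can create a false minimizer just above a random cap while rarely making a large error at any fixed point. Theorem 2 shows that, for $p<m$, arbitrary irregular fields do no more damage than this.

Lighter tails restore the rate. If $\sqrt N\|g^N(w)-h(w)\|$ is sub-Gaussian with a constant independent of $w$, then (6) with $p=d$ gives the rate $N^{-1/2}$ in every fixed dimension. In this sense an exponential tail remains useful without conditioning on the history.

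The guarantee cannot be dimension-free, however. For $m\ge p$, Theorem 4 with $\epsilon=1/32$ shows that the exponentially small pointwise error $2^{1-m/p}$ can force a constant optimization error.

### 4.4 Remarks

Exactness is essential in Theorem 4. A solver that is told what accuracy to aim for can discard finer information, and then it nearly retains the estimator's rate in every dimension.

**Theorem 5.** *For each $\epsilon\in(0,1/2]$, there is a randomized solver, depending on $\epsilon$ and using $\lceil3d\log(1/\epsilon)\rceil$ evaluations of $g$, such that*

$$\Pr\big(f(\widehat w)-f^*>2\epsilon\big)\le 5d^2\,\alpha_1\log(1/\epsilon)/\epsilon.$$

The proof combines the accuracy certificates of Nemirovski et al. (2010) with randomized rounding, as used for replicability by Impagliazzo et al. (2022). For $d\ge6$, knowing that $\alpha_2\le N^{-1/2}$ thus improves the error from $N^{-2/(d-1)}$ to $O(N^{-1/2}\log N)$. Minimizing the sampled objective exactly can be polynomially worse than stopping at the right accuracy.

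## 5 Concluding Remarks

Consistency at fixed points suffices for convex optimization, and $(d-1)/2$ is the critical number of moments for an exact solver to inherit the rate. The same exponent governs approximation by polytopes (Dudley, 1974) and the suboptimality of least squares for convex bodies from dimension six on (Kur et al., 2020). Lemma 7 below is an integral form of known packing bounds for Macbeath regions (Arya et al., 2017), and we include a short proof. The new ingredients are the oscillation inequality of Lemma 8 and its use in the iteration (5).

Theorem 2 is a statistical result. Its solver reads the whole field, its constants grow rapidly with $d$, and we claim no efficient implementation. Finding one is open, as is the exact logarithmic factor at $p=m$.

## A Proofs

### A.1 Lemmas

We repeatedly use the following consequence of the definition. If $u$ and $v$ are $\delta$-close, then

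$$u(z)\le8\delta\quad\Longrightarrow\quad v(z)\le u(z)+\delta.\tag{8}$$

**Lemma 6.** *Let $K$ be a body, and write $M=M_K$ and $r=r_K$.*

*(a) For $x,y\in K$ and $t\in[0,1]$, we have $M((1-t)x+ty)\supset tM(y)$ and $r((1-t)x+ty)\ge t\,r(y)$.*

*(b) If $y\in z+\frac12M(z)$, then $r(y)\ge r(z)/2$ and $M(y)\subset\frac32M(z)$.*

*(c) We have $r(z)(K-K)\subset M(z)\subset K-K$, and the centroid of $K$ has depth at least $1/(d+1)$.*

*Proof.* Part (a) follows from $(1-t)x+tK\subset K$.

For (b), write $y=z+x$ with $z\pm2x\in K$. Apply (a) to $y=\frac12z+\frac12(z+2x)$ and to $z=\frac23y+\frac13(z-2x)$.

The inclusions in (c) follow from the definitions. The centroid $c$ satisfies the classical inclusion $c-K\subset d(K-c)$. Hence $K-K\subset(d+1)(K-c)$. ∎

**Lemma 7.** *For every body $K$ in dimension $d\ge2$ and every $s\in(0,1]$,*

$$\int_{\{r_K\ge s\}}\frac{dz}{|M_K(z)|}\le Cs^{-m}.$$

*For $d=1$, the bound holds with $1/2$ in place of $m$.*

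*Proof.* The integral is invariant under invertible affine maps. By John's theorem, we may assume that $K-K$ lies between the centered balls of radii $1$ and $\sqrt d$. Then

$$r_K(z)\le\operatorname{dist}(z,\partial K)\le\sqrt d\,r_K(z).$$

The surface area of $K$ is at most $C$. Thus the shell $A_t=\{t/2<r_K\le t\}$ has volume at most $Ct$.

By Nesterov and Nemirovskii (1994, Chapter 2), $K$ has a self-concordant barrier $\Phi$ with parameter $\vartheta\le C$. For interior $z$, its Hessian is positive definite, and

$$\{x:x^T\nabla^2\Phi(z)x\le1\}\subset M_K(z),\qquad\langle\nabla\Phi(z),y-z\rangle\le\vartheta\quad\text{for all }y\in K.$$

The first property gives $|M_K(z)|^{-1}\le C\sqrt{\det\nabla^2\Phi(z)}$. The second gives $\|\nabla\Phi\|\le2\vartheta/t$ on $A_t$. Because $\nabla\Phi$ is injective,

$$\int_{A_t}\det\nabla^2\Phi=|\nabla\Phi(A_t)|\le Ct^{-d}.$$

Cauchy–Schwarz now yields

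$$\int_{A_t}\frac{dz}{|M_K(z)|}\le C(t\cdot t^{-d})^{1/2}=Ct^{-m}.$$

Sum over dyadic $t\in[s,1]$. For $d=1$, the sum is at most $C\log(2/s)\le Cs^{-1/2}$. ∎

The next lemma is a Morrey-type inequality for differences of convex functions. Convexity controls the variation across a Macbeath region, so the gradient error is needed only along a short inward step.

**Lemma 8.** *Let $f,v\in\mathcal F_0$ both be $\delta$-close to $u$, and put $\Delta=f-v$. With $C_0=2(64+(d+1)^d)$,*

$$\max_Q\Delta-\min_Q\Delta\le\frac\delta4+C_0\,\delta\,\mathcal E_{u,\delta}(\nabla\Delta).$$

*Proof.* Write $M=M_K$ and $r=r_K$. Let $o$ be the midpoint of the centroid of $K$ and a minimizer of $u$. Then $o\in Q$, and $r(o)\ge1/(2d+2)$ by Lemma 6.

Fix $z\in Q$ and put $z_t=(1-t)z+to$. These points belong to $Q$, and $r(z_t)\ge t/(2d+2)$.

Fix a scale $s$ occurring in (4). For $t\in[s,2s]$, we claim that

$$\tfrac12M(z_{2s})\subset M(z_t)\subset(2d+2)M(z_{2s}).\tag{9}$$

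The point $z_t$ is a convex combination of $z$ and $z_{2s}$ with weight at least $1/2$ on the latter. Lemma 6(a) gives the first inclusion. If $s\le1/4$, then $z_{2s}$ is a convex combination of $o$ and $z_t$ with weight $(1-2s)/(1-t)\ge1/2$ on $z_t$, which gives the second. If $s=1/2$, then $z_{2s}=o$, and the second inclusion follows from Lemma 6(c).

For $\lambda\in(0,1/4]$, let $V=\lambda M(z_{2s})$, and let $F(t)$ be the mean of $\Delta$ over $z_t+V$. By (9),

$$V\subset2\lambda M(z_t)\subset\tfrac12M(z_t).$$

By (8), both $f$ and $v$ take values in $[0,8\delta]$ on $K$. For either function $\psi$ and any $x\in V$, convexity gives $\psi(z_t\pm x)-\psi(z_t)\le16\lambda\delta$. These two differences have nonnegative sum, so both are at most $16\lambda\delta$ in absolute value. Therefore,

$$|F(t)-\Delta(z_t)|\le32\lambda\delta.$$

Next, $F'(t)$ is the mean of $\langle\nabla\Delta,o-z\rangle$ over $z_t+V$. Since $\|o-z\|\le1$, (9) gives

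$$|F'(t)|\le\frac{|\frac12M(z_t)|}{|V|}\,a_s(\nabla\Delta)\le\Big(\frac{d+1}{\lambda}\Big)^da_s(\nabla\Delta).$$

Writing $b_s=s\,a_s(\nabla\Delta)/\delta$ and integrating over $[s,2s]$, we obtain

$$|\Delta(z_s)-\Delta(z_{2s})|\le\delta\big(64\lambda+(d+1)^d\lambda^{-d}b_s\big).$$

It follows that

$$|\Delta(z_s)-\Delta(z_{2s})|\le\tfrac12C_0\,\delta\,b_s^{1/(d+1)}.\tag{10}$$

Indeed, take $\lambda=b_s^{1/(d+1)}$ if this number lies in $(0,1/4]$. If it is zero, let $\lambda\to0$. If it exceeds $1/4$, use $|\Delta|\le8\delta$ on $K$.

Finally, $\Delta$ is 2-Lipschitz, so $|\Delta(z)-\Delta(z_{\delta/16})|\le\delta/8$. Adding (10) over all scales gives

$$|\Delta(z)-\Delta(o)|\le\delta/8+\tfrac12C_0\,\delta\,\mathcal E_{u,\delta}(\nabla\Delta).$$

The point $o$ does not depend on $z$, and the lemma follows. ∎

The regions used in (5) depend on the data. The last lemma dominates their averages by integrals whose weights depend only on $f$.

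**Lemma 9.** *Let $u,f\in\mathcal F_0$ be $\delta$-close, and put $K'=\{f\le8\delta\}$. For every $p\ge1$,*

$$a_s(\phi)^p\le9^d\int_{\{r_{K'}\ge s/(12d+12)\}}\frac{\|\phi(y)\|^p}{|M_{K'}(y)|}\,dy.\tag{11}$$

*Proof.* By (8), $K\subset K'\subset\{u\le9\delta\}$. For $z\in Q$, convexity of $u$ then gives $z+\frac13(K'-z)\subset K$. Consequently,

$$M_K(z)\subset M_{K'}(z)\subset3M_K(z),\qquad K'-K'\subset3(K-K).$$

The last inclusion and $K\subset K'$ imply $r_{K'}(z)\ge r_K(z)/3$.

For $y\in z+\frac12M_K(z)$, Lemma 6(b) applied to $K'$ now gives

$$r_{K'}(y)\ge r_K(z)/6,\qquad|M_{K'}(y)|\le9^d\,\big|\tfrac12M_K(z)\big|.$$

Apply Jensen's inequality to each mean in the definition of $a_s$. ∎

### A.2 Proof of Theorem 1

Iteration (3) is online projected subgradient descent for the 1-Lipschitz convex losses $\ell_k(w)=\langle g_k,w-z_k\rangle_+$. For a minimizer $w^*$ of $f$, the regret bound of Zinkevich (2003) gives

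$$\sum_{k\le T}\big(\ell_k(w_k)-\ell_k(w^*)\big)\le\tfrac32\sqrt T.$$

Let $z$ be uniform on $S$, and define

$$R(w)=\mathrm E\langle h(z),w-z\rangle_+,\qquad\beta_k=\mathrm E\|g_k-h(z_k)\|.$$

The function $R$ is continuous and convex, and $R(w^*)=0$. Consistency and bounded convergence give $\beta_k\to0$. Since $z_k$ is independent of $w_k$,

$$\mathrm E\,R(\overline w_T)\le\frac{3}{2\sqrt T}+\frac2T\sum_{k\le T}\beta_k\longrightarrow0.$$

It remains to show that $R$ vanishes only at minimizers. If $R(w)=0$, then $\langle\nabla f(z),w-z\rangle\le0$ for almost every $z$. By Fubini's theorem, $f$ is nonincreasing along the segment from $y$ to $w$ for almost every $y\in S$. Continuity gives $f(w)=f^*$.

Thus $R$ is bounded away from zero on each compact set $\{f\ge f^*+\epsilon\}$. Markov's inequality finishes the proof. ∎

### A.3 Proof of Theorem 2

**The solver is well defined.** The feasible set in (5) contains $u_j$ and is compact in the uniform norm. Uniform convergence in $\mathcal F_0$ implies almost everywhere convergence of gradients, and hence their convergence in $L^1$. The averaging regions in (4) have volumes bounded below, so the objective in (5) is continuous. A minimizer therefore exists, and the measurable maximum theorem allows ties to be broken measurably.

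If $u_{j+1}(w)\le2\delta_{j+1}=\delta_j$, then $u_j(w)\le2\delta_j$ by (8). Hence $P$ is an intersection of nested nonempty compact convex sets.

**A deterministic implication.** Subtract $f^*$, so that $f\in\mathcal F_0$. Let $X_{j,s}$ be the right-hand side of (11) with $\delta=\delta_j$ and $\phi=g-h$. Put

$$Y_j=\sum_s\big(sX_{j,s}^{1/p}/\delta_j\big)^{1/(d+1)},$$

with the same scales as in (4). We claim that

$$Y_j\le\frac1{8C_0}\ \text{ for all }j<n\quad\Longrightarrow\quad u_n\text{ and }f\text{ are }\delta_n\text{-close}.\tag{12}$$

For $n=0$, this holds because $0\le f\le1$.

Suppose that $u_j$ and $f$ are $\delta_j$-close, and write $v=u_{j+1}$ and $\mathcal E=\mathcal E_{u_j,\delta_j}$. Then $f$ is feasible in (5). The functional $\mathcal E$ is even and subadditive, and $h=\nabla f$ almost everywhere. Optimality of $v$ and Lemma 9 give

$$\mathcal E(\nabla f-\nabla v)\le\mathcal E(g-\nabla f)+\mathcal E(g-\nabla v)\le2\mathcal E(g-h)\le2Y_j.$$

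If $Y_j\le1/(8C_0)$, Lemma 8 shows that $f-v$ oscillates by at most $\delta_j/2$ on $Q=\{u_j\le6\delta_j\}$.

By (8), $Q$ contains both $\{f\le5\delta_j\}$ and $\{v\le5\delta_j\}$. The difference $f-v$ is nonpositive at a minimizer of $f$ and nonnegative at a minimizer of $v$. Hence $|f-v|\le\delta_{j+1}$ on $Q$. Outside $Q$, both functions exceed $10\delta_{j+1}$. They are therefore $\delta_{j+1}$-close, which proves (12).

Under the hypothesis of (12), inequality (8) yields

$$\max_Pf\le3\delta_n.\tag{13}$$

If $g$ is a subgradient field of $f$, then every $Y_j$ vanishes. Thus the solver is exact.

**The probability bound.** Let $d\ge2$. The weight in $X_{j,s}$ is deterministic, so Fubini's theorem and Lemma 7 give

$$\mathrm EX_{j,s}\le C\alpha_p^p\,s^{-m}.$$

Put $q=p(d+1)$. Minkowski's inequality in $L^q$ yields

$$\mathrm EY_j^q\le C\,\frac{\alpha_p^p}{\delta_j^p}\Big(\sum_ss^{(p-m)/q}\Big)^q.$$

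The sum runs over dyadic $s\in[\delta_j/16,1/2]$. Its $q$-th power is at most

$$C\quad(p>m),\qquad C\log^q(2/\delta_j)\quad(p=m),\qquad C\delta_j^{p-m}\quad(p<m).$$

For $d=1$, the same calculation with $1/2$ in place of $m$ gives the first case.

Choose the least $n$ with $3\delta_n<\epsilon$. Bound each $\Pr(Y_j>1/(8C_0))$ by Markov's inequality and sum over $j<n$. The bounds grow geometrically in $j$, and $\delta_{n-1}\ge\epsilon/3$. Together with (13), this proves (6) and its critical version, with $\max_Pf$ in place of $f(\widehat w)$.

**Consistent sequences.** For fixed $j$ and $s$, the weight in $X_{j,s}$ is integrable and $\|g^N-h\|\le2$. Definition 1 and dominated convergence give $\mathrm EX_{j,s}\to0$ as $N\to\infty$. For each fixed $n$, the hypothesis of (12) therefore holds with probability tending to one. Now apply (13). ∎

### A.4 Proof of Theorem 3

Fix a realization, and apply (12) with $\widetilde f-\min\widetilde f$ in the role of $f$. All the corresponding $Y_j$ vanish, so this function is $\delta_j$-close to $u_j$ for every $j$. By (8), every minimizer of $\widetilde f$ satisfies $u_j\le\delta_j$ for all $j$, and thus lies in $P$. The proof of Theorem 2 bounds $f$ on all of $P$. ∎

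### A.5 Proof of Theorem 4

Center $S$ at the origin, and let $\pi$ denote the right-hand side of (7).

**The case $p\ge m$.** Take $f(w)=\epsilon\langle e,w\rangle$ for a unit vector $e$. Let $g$ be the gradient of $-f$ with probability $\pi$, and the gradient of $f$ otherwise. Then $\alpha_p^p=\pi(2\epsilon)^p\le\alpha^p$. On the first event, an exact solver returns $e/2$, whose error is $\epsilon$.

**The case $p<m$.** Let $B$ be the centered ball of radius $1/4$, and take $f(w)=\frac12\operatorname{dist}(w,B)$. For a uniform unit vector $\theta$, put

$$x_\theta=(\tfrac14+2\epsilon)\theta,\qquad B_\theta=\operatorname{conv}(B\cup\{x_\theta\}),$$

$$f_\theta(w)=\tfrac12\operatorname{dist}(w,B_\theta)+\tfrac\alpha2\|w-x_\theta\|.$$

Then $f_\theta\in\mathcal F$ has the unique minimizer $x_\theta\in S$, and $f(x_\theta)=\epsilon$. For the distance to a convex set, select the subgradient zero on the set and the gradient elsewhere. Let $g$ be the resulting field of $f_\theta$ with probability $\pi$, and that of $f$ otherwise. Every exact solver then has error $\epsilon$ with probability $\pi$.

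It remains to bound $\alpha_p$. At $w\in B$, the selected subgradients of $\operatorname{dist}(\cdot,B)$ and $\operatorname{dist}(\cdot,B_\theta)$ both vanish. At $w\notin B$, the projections onto $B$ and $B_\theta$ coincide unless

$$\langle w/\|w\|,\theta\rangle>(1+8\epsilon)^{-1}.$$

This condition describes a spherical cap of angular radius $\varphi<\arccos 0$ with $\sin^2\varphi\le16\epsilon$. Its area is at most that of a hemisphere of radius $\sin\varphi$, so its probability is at most $(16\epsilon)^m$.

On the cap, the subgradients of the two half-distances differ by at most one. The remaining term of $f_\theta$ contributes at most $\alpha/2$ everywhere. Hence,

$$\alpha_p\le\big(\pi(16\epsilon)^m\big)^{1/p}+\alpha/2\le\alpha.\qquad∎$$

### A.6 Proof of Theorem 5

Let $T=\lceil3d\log(1/\epsilon)\rceil\le5d\log(1/\epsilon)$. For each $k\le T$, let $R_k$ round to the nearest point of a cubic grid with mesh $\epsilon/\sqrt d$ and an independent uniform shift. Then

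$$\|R_kx-x\|\le\epsilon/2,\qquad\Pr(R_kx\ne R_ky)\le d\|x-y\|/\epsilon.$$

Starting from $S_1=S$, let $w_k$ be the centroid of $S_k$, and set

$$e_k=R_kg(w_k),\qquad S_{k+1}=\{w\in S_k:\langle e_k,w-w_k\rangle\le0\}.$$

Choose a probability vector $\lambda$ minimizing $\max_{w\in S}\sum_k\lambda_k\langle e_k,w_k-w\rangle$, and return $\widehat w=\sum_k\lambda_kw_k$.

First consider the ideal run, which uses $h$ in place of $g$ and the same shifts. Almost surely, every $e_k$ is nonzero. By Grünbaum (1960), a cut through the centroid retains at most a fraction $1-1/e$ of the volume. Thus $|S_{T+1}|<\epsilon^d|S|$.

For each $w\in S$, some cut $k$ therefore removes a point $y$ of $w+\epsilon(S-w)$. For that cut,

$$\langle e_k,w_k-w\rangle\le\langle e_k,y-w\rangle\le\tfrac54\epsilon.$$

By the minimax theorem, the value attained by $\lambda$ is at most $5\epsilon/4$. Convexity gives

$$f(\widehat w)-f^*\le\sum_k\lambda_k\langle h(w_k),w_k-w^*\rangle\le\tfrac54\epsilon+\tfrac12\epsilon\le2\epsilon.$$

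In the ideal run, $w_k$ depends only on the earlier shifts, so it is independent of $g$ and $R_k$. Hence,

$$\Pr\big(R_kg(w_k)\ne R_kh(w_k)\big)\le d\alpha_1/\epsilon.$$

If none of these $T$ events occurs, the actual run coincides with the ideal run. A union bound completes the proof. ∎
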